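\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{An Attainable Redundancy Bound for Binary Codes Correcting Long Phased-Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary code with $t$ subblocks of length $v$ that corrects arbitrary errors within $u$ consecutive positions in each of $M$ subblocks has redundancy at least $2Mu-(2M-t)^+(2u-v)^+$. For long bursts this bound of Reiger type is up to twice Fong's sphere-packing bound. It is proved here that binary linear codes attain it exactly in two settings, with $t$ and $M$ fixed. For end-around bursts, it is attained at all sufficiently large integer multiples of any pair $(u,v)$. For ordinary bursts, it is attained whenever $v/u$ is bounded and $u$ and $v-u$ are sufficiently large. In particular, there are binary codes meeting the Reiger bound for a single cyclic burst at every rational rate between zero and one. The lengths required by the proof are very large.
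\end{abstract}
\begin{IEEEkeywords}
Multiple phased-burst correction, single burst correction, Reiger bound, cyclic bursts, burst erasures.
\end{IEEEkeywords}

\section{Introduction}

Fading on a radio link and defects in a storage medium both damage runs of neighboring bits, often several runs in one codeword. Codes for multiple bursts go back to \cite{stone}, \cite{bridwell}. When each burst stays inside one subblock, the task is known as multiple phased-burst correction (MPBC) \cite{goodman}, \cite{blaumroth}. Fong \cite{fong} bounded the rate of binary MPBC codes by counting correctable patterns of end-around bursts. For single burst correction (SBC) his bound extends the Abramson bound, which is met by codes that are very long in comparison with the burst \cite{amot}. More recent sphere-packing and existence bounds appear in \cite{bitzer} for general phased errors and in \cite{yu} for multiple unphased bursts.

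When a burst occupies a fixed fraction of the subblock, counting is far from tight, and Reiger's argument \cite{reiger} gives a larger lower bound $R$ on the redundancy. The standard averaging argument \cite{loeliger}, \cite{bitzer} gives codes of length $n$ within $\lceil 2M\log_2 n\rceil$ bits of $R$ for $M$ bursts. The question that remains is whether $R$ itself can be reached. Over large fields, Reed--Solomon codes meet the Reiger bound \cite{roth}. Their interleaved binary images only approach it, because a burst need not respect symbol boundaries \cite{course}. Good binary codes have been found by computer \cite{kasami}, \cite{search}, \cite{multi}, and a few meet the bound, but interleaving these does not change their rate. The closest general result is that of Hollmann and Tolhuizen \cite{ht}: for all $k\le n$, some binary $(n,k)$ code corrects any \emph{one} cyclic burst of $n-k$ erasures. Correcting a burst of errors requires correcting \emph{two} bursts of erasures. To our knowledge, no binary codes meeting the Reiger bound at rates approaching one were known.

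This paper determines the minimum redundancy of binary MPBC codes exactly for a fixed number of sufficiently long subblocks. For end-around bursts, the burst and subblock lengths may be any large multiple of a fixed pair. For ordinary bursts no divisibility is needed, provided their ratio is bounded and both the burst and the gap are long. The lower bound is a direct use of Reiger's argument. The new part is the matching construction, which also gives optimal SBC codes at every rational rate. Throughout, every pattern confined to a window counts as a burst; Section~\ref{sec:prelim} compares this with the convention of \cite{fong}.

The construction first lets the parity checks depend on the approximate locations of the bursts. That dependence is then removed by coupling many interleaved copies. Triangular coupling of copies of a code is familiar from piggybacking \cite{piggy}, and graphs of large girth are obtained from quotients of free groups as in \cite{margulis}.

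\section{Preliminaries}\label{sec:prelim}

This section fixes the error model and recalls the counting bound. Vectors and matrices are over $\F_2$. Write $x^+=\max(x,0)$ and $[K]=\{0,\dots,K-1\}$.

A word of length $n=tv$ consists of $t$ subblocks of length $v$. Let $1\le u<v$ and $1\le M\le t$. A \emph{window} is a set of $u$ cyclically consecutive positions of one subblock, and $g=v-u$ is the \emph{gap}. A window is \emph{ordinary} if it does not wrap around the end of the subblock. A \emph{burst} is any vector supported in a window.

An \emph{end-around $(t,M,u,v)$ code} corrects every sum of at most $M$ bursts in distinct subblocks. An \emph{ordinary $(t,M,u,v)$ code} is required to do so only for ordinary windows, so every end-around code is an ordinary code. The \emph{redundancy} of a code $\mathcal C$ is $n-\log_2|\mathcal C|$, which is $n-k$ for a linear $(n,k)$ code.

The bound of \cite{fong} states that $2^{n-k}$ is at least the number of error patterns in a certain correctable set. A pattern is described by $M$ windows and their contents, so there are at most $(n2^u)^M$ patterns in all. The redundancy guaranteed by any such count is therefore at most
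\begin{equation}\label{eqn:count}
M(u+\log_2 n).
\end{equation}

In \cite{fong}, a subblock pattern whose longest cyclic run of zeros occurs more than once is not regarded as a burst. Two runs of length at least $g$ require $2g+2\le v$. Hence the two conventions agree for $u\le (v+1)/2$. For larger $u$, the codes considered here must correct these tied patterns too, and the bound of \cite{fong} still applies to them.

\section{Multiple phased-burst correction bound}

The bound is derived first. Two theorems that produce codes attaining it are given next, followed by the main result. Put
\begin{equation}\label{eqn:R}
R(t,M,u,v)=2Mu-(2M-t)^+(2u-v)^+ .
\end{equation}

\begin{thm}\label{thm:lower}
Every binary ordinary or end-around $(t,M,u,v)$ code, linear or not, has redundancy at least $R(t,M,u,v)$.
\end{thm}

\begin{IEEEproof}
Let $S_1$ consist of the first $u$ positions of each of the first $M$ subblocks, and $S_2$ of the last $u$ positions of each of the last $M$ subblocks. Then $|S_1\cup S_2|=R$. Any vector supported in $S_1\cup S_2$ is the sum of two correctable patterns. So distinct codewords differ outside this set, and $|\mathcal C|\le 2^{n-R}$.
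\end{IEEEproof}

To attain the bound, a parity-check matrix with $R$ rows must have independent columns on the union of any two correctable sets of windows. Split the positions into $K$ interleaved layers. The layers then see almost the same windows, since each window moves by at most one step as the layers are traversed. The following definition records this structure.

\begin{dfn}\label{dfn:frame}
Fix a finite set $X$ and integers $r,L\ge1$. A \emph{frame} $\sigma$ is a nonempty collection of $r$-element subsets of $X$. A position is \emph{inside} $\sigma$ if it lies in all of these sets, \emph{outside} if it lies in none, and \emph{undecided} otherwise. A \emph{$\sigma$-sequence of depth $K$} is a sequence $\pi_0,\dots,\pi_{K-1}$ in $\sigma$ with $\pi_\ell\ne\pi_{\ell+1}$ for at most $L$ indices $\ell$. It \emph{erases} the coordinates $(x,\ell)\in X\times[K]$ with $x\in\pi_\ell$.
\end{dfn}

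Next, the parity checks are allowed to react to the frame, though not reliably at undecided positions.

\begin{dfn}\label{dfn:switch}
A \emph{switched system of depth $K$} consists of $Kr+D$ homogeneous linear equations in $z\in\F_2^{X\times[K]}$ and an auxiliary vector $y\in\F_2^D$. Some of the equations are \emph{switches}
\[
q_i=\tau_i p_i ,
\]
where $p_i,q_i$ are entries of $y$ and $\tau_i\in\F_2$ is a parameter. The other equations are \emph{fixed}. Switch $i$ has a \emph{control position} $\gamma_i\in X$. For a frame $\sigma$, the \emph{allowed} values of $\tau_i$ are $1$ if $\gamma_i$ is inside, $0$ if it is outside, and both if it is undecided.

The system is \emph{valid} for a family $\Sigma$ of frames if, for every $\sigma\in\Sigma$, every $\sigma$-sequence of depth $K$ and every choice of allowed values, the only solution with $z$ supported on the erased coordinates is $(z,y)=0$.
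\end{dfn}

The key fact is that switches can be removed at no cost in redundancy.

\begin{thm}\label{thm:remove}
Suppose that a nonempty family $\Sigma$ has a valid switched system of depth $1$. Then for every prime $\kappa$ there are a power $K$ of $\kappa$ and a $Kr\times K|X|$ matrix with the following property. For every $\sigma\in\Sigma$, the columns erased by any $\sigma$-sequence of depth $K$ are independent.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:remove}.
\end{IEEEproof}

Applied to windows, this gives codes for several bursts of erasures with no excess parity checks.

\begin{thm}\label{thm:erasure}
Fix integers $t,r\ge1$ and $1\le u<v$. For every sufficiently large integer $\lambda$ there is a matrix with $\lambda r$ rows and $t$ subblocks of $\lambda v$ columns with the following property. Whenever nonnegative integers $m_1,\dots,m_t$ satisfy
\begin{equation}\label{eqn:size}
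\sum_{j=1}^t\min(m_ju,v)\le r ,
\end{equation}
and $m_j$ cyclic windows of length $\lambda u$ are chosen in subblock $j$ for each $j$, the columns in the union of all these windows are independent.
\end{thm}

\begin{IEEEproof}
See Appendix \ref{app:erasure}.
\end{IEEEproof}

The minimum redundancy can now be determined.

\begin{thm}\label{thm:main}
Fix $1\le M\le t$.
\begin{enumerate}
\item[(a)] For all $1\le u<v$ there is $\lambda_0$ such that, for every integer $\lambda\ge\lambda_0$, the minimum redundancy of a binary end-around $(t,M,\lambda u,\lambda v)$ code is exactly $R(t,M,\lambda u,\lambda v)$.
\item[(b)] For every integer $N\ge2$ there is $u_0$ such that, whenever $\min(u,v-u)\ge u_0$ and $v\le Nu$, the minimum redundancy of a binary ordinary $(t,M,u,v)$ code is exactly $R(t,M,u,v)$.
\end{enumerate}
In both cases a linear code attains the minimum.
\end{thm}

\begin{IEEEproof}
By Theorem \ref{thm:lower}, only the codes are needed.

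(a) The sum of two correctable patterns is covered by $m_j\le2$ windows in subblock $j$, with $\sum m_j\le 2M$. Adding windows if necessary, assume that $\sum m_j=2M$. At least $(2M-t)^+$ of the $m_j$ then equal $2$, so (\ref{eqn:size}) holds with $r=R(t,M,u,v)$. The matrix of Theorem \ref{thm:erasure} therefore gives distinct syndromes to distinct correctable patterns. It has $\lambda r=R(t,M,\lambda u,\lambda v)$ rows.

(b) Suppose that $2M\le t$ or $v\ge2u$, so that $R=2Mu$. Part (a) for the pair $(1,N)$ gives a $(t,M,u,Nu)$ code with $2Mu$ checks for all large $u$. Shorten it at the last $Nu-v$ positions of each subblock.

Otherwise $2M>t$ and $g<u$. Part (a) for the pair $(1,2)$ gives a $(t,M,g,2g)$ code with $2Mg$ checks for all large $g$. Insert $u-g$ zeros in the middle of each subblock. An ordinary window of length $u$ contains all the inserted positions and $g$ consecutive old ones. The result is thus an ordinary $(t,M,u,v)$ code, and its redundancy is $2Mg+t(u-g)=R$.
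\end{IEEEproof}

In terms of the code rate $r_c$, the bound reads
\begin{equation}\label{eqn:rate}
r_c\le 1-\frac{2Mu-(2M-t)^+(2u-v)^+}{tv},
\end{equation}
with equality for the codes of Theorem \ref{thm:main}.

To compare it with (\ref{eqn:count}), note that $2M-t\le M$ gives $R\ge M(u+\min(u,g))$. Thus Theorem \ref{thm:lower} is strictly stronger than the bound of \cite{fong} whenever $\min(u,g)>\log_2 n$. For the values $t=10$, $v=100$ used in \cite{fong}, take $M=10$ and $u=34$. Counting guarantees fewer than $440$ parity checks, whereas $R=680$. Attainment is not claimed at such small lengths.

Two special cases show the role of the hypotheses. First, long subblocks alone do not suffice. Consider an end-around code with $g=1$ and $t=2M$, for which (\ref{eqn:rate}) permits $2^t$ codewords. Let two distinct codewords be complementary in $f$ subblocks and equal in $h$. Their difference is a sum of $t+f-h$ bursts, at most two per subblock, so $f-h\ge1$. As in Plotkin's argument, sum $f-h$ over all ordered pairs of codewords, including equal pairs. The sum is at least $|\mathcal C|(|\mathcal C|-1-t)$. If $N_x$ codewords take the value $x$ in a given subblock, that subblock contributes $\sum_xN_xN_{\bar x}-\sum_xN_x^2\le0$, where $\bar x$ is the complement of $x$. Hence $|\mathcal C|\le t+1$ for every $v$.

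Second, Theorem \ref{thm:lower} can fail for very long bursts if tied patterns need not be corrected. Let $v$ be even and $2M\le t\le2^{v/2}$, and view subblock $j$ as a pair $(x_j,x_j')$ over $\F_{2^{v/2}}$. Impose $2M$ Reed--Solomon checks on $(x_j+x'_j)_j$ and $M$ on $(x_j)_j$. If the sum of two untied error patterns is a codeword, the first checks force $x_j=x_j'$ for all $j$. A nonzero subblock of this form is not an untied burst, so it is hit by both patterns. There are at most $M$ such subblocks, and the second checks force the sum to vanish. The redundancy $3Mv/2$ is below $R$ when $u>3v/4$.

\section{Single burst correction bound}

For $t=M=1$ and $2u\le n$, Theorem \ref{thm:lower} is the Reiger bound $n-k\ge2u$. The same argument gives $n-k\ge2Mu$ for $M$ bursts placed anywhere in a word of length $n\ge 2Mu$. Theorem \ref{thm:erasure} allows any number of windows in a subblock, so it covers this case as well.

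\begin{corollary}\label{cor:single}
Fix $M\ge1$.
\begin{enumerate}
\item[(a)] Let $u\ge1$ and $n>2Mu$. For all sufficiently large $\lambda$, some binary linear $(\lambda n,\lambda(n-2Mu))$ code corrects any $M$ cyclic bursts of length at most $\lambda u$.
\item[(b)] Fix an integer $N>2M$. For all sufficiently large $u$ and all $n$ with $2Mu<n\le Nu$, some binary linear $(n,n-2Mu)$ code corrects any $M$ ordinary bursts of length at most $u$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (a), apply Theorem \ref{thm:erasure} with $t=1$, $v=n$, $r=2Mu$ and $m_1=2M$. For (b), apply (a) to the pair $(1,N)$ and shorten. In each case the lower bound fixes the dimension.
\end{IEEEproof}

The rate $1-2Mu/n$ in (a) can be any rational number between zero and one. For $M=1$, these are SBC codes meeting the Reiger bound. The burst length has to grow as the rate tends to one, since the Abramson bound $2^{n-k}\ge n2^{u-1}+1$ rules out $n-k=2u$ for cyclic bursts when $n\ge2^{u+1}$.

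\section{Conclusion}

The minimum redundancy of binary MPBC codes has been shown to equal (\ref{eqn:R}) in the two ranges of Theorem \ref{thm:main}. In those ranges no further improvement of the bound is possible, even for nonlinear codes. The construction is effective, but its lengths are far too large for practical use. It remains open to find reasonable values of $\lambda_0$ and $u_0$, and to treat end-around bursts when $u$ and $g$ are large but have no large common divisor.

\appendices
\section{Proof of Theorem \ref{thm:remove}}\label{app:remove}

The proof first makes the switches sparse and then removes those that remain. Both steps use the following standard consequence of the Magnus embedding \cite{magnus}.

\begin{lem}\label{lem:group}
For every prime $\kappa$ and all $s,h\ge1$, there is a group $G$ of order a power of $\kappa$ with $s$ elements $\alpha_i$ such that no nonempty reduced word of length at most $h$ in the $\alpha_i^{\pm1}$ is the identity.
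\end{lem}

\begin{IEEEproof}
Take polynomials over $\F_\kappa$ in $s$ noncommuting variables $Y_i$, modulo terms of degree above $h$. Let $G$ consist of those with constant term $1$, and let $\alpha_i=1+Y_i$. Write a reduced word as $\prod_j\alpha_{i_j}^{e_j}$ with $i_j\ne i_{j+1}$ and $e_j=c_j\kappa^{f_j}$, where $\kappa\nmid c_j$. The monomial $\prod_jY_{i_j}^{\kappa^{f_j}}$ has degree at most $h$ and occurs with coefficient $\prod_j c_j\ne0$.
\end{IEEEproof}

\subsection{Wires}

Place several copies of a valid system one after another, so that their depths add. A $\sigma$-sequence for the whole restricts to a $\sigma$-sequence on each copy. It is nonconstant on at most $L$ copies.

Let $J$ be a column vector and $J^*$ a row vector, both supported on $\{\gamma_i\}\times[K]$, with $J^*J=1$. Switch $i$ of a copy $A$ is \emph{wired} to another copy $B$ by replacing its equation with the fixed equation
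\begin{equation}\label{eqn:wire}
q_i^A=J^*z^B .
\end{equation}
In addition, $z^B$ is replaced in the original fixed equations of $B$ by
\begin{equation}\label{eqn:inject}
\hat z^B=z^B+\xi^B,\qquad \xi^B=\sum Jp_i^A ,
\end{equation}
where the sum is over all wires ending at $B$. Call $A$ the \emph{source} and $B$ the \emph{target} of the wire. Wiring preserves the numbers of equations and unknowns, so the result is again a switched system.

In each proof of validity below, a frame $\sigma$, a $\sigma$-sequence and allowed values of the unwired switches are fixed. A solution with $z$ supported on the erased coordinates is then shown to vanish.

\subsection{Making the switches sparse}

Suppose that a valid system of depth $K$ has $K$ designated switches with the same control position $\gamma$. Number them by $\ell\in[K]$. Let $d\ge2$ be a power of $\kappa$, and take $G$ from Lemma \ref{lem:group} with $s=K$ and $h=2L^2$.

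Use copies $(j,a)$ with $j\in[d]$ and $a\in G$, ordered so that the copies of each \emph{level} $j$ are consecutive. For $j<d-1$, wire switch $\ell$ of $(j,a)$ to $(j+1,a\alpha_\ell)$, taking for $J$ and $J^*$ the unit vector at $(\gamma,\ell)$. We claim that the new system is valid.

Orient each wire with source $A$ and target $B$ as follows.
\begin{itemize}
\item If $(\gamma,\ell)$ is not erased in $B$, orient it upward, from $A$ to $B$. Here $q^A_\ell=0$ and $\hat z^B_{\gamma,\ell}=p_\ell^A$, and the value $0$ is allowed for the switch.
\item If $(\gamma,\ell)$ is erased in $B$, orient it downward, from $B$ to $A$. Here $q_\ell^A=p_\ell^A+\hat z^B_{\gamma,\ell}$, and the value $1$ is allowed.
\end{itemize}

Suppose there is a simple directed cycle. If it passes between levels $j-1$ and $j$, it does so in both directions. Level $j$ then has both erased and unerased coordinates over $\gamma$, so the sequence changes within that level. This holds for at most $L$ levels. Hence each upward or downward run of the cycle has at most $L$ wires. At a turn from upward to downward, one copy is the target of both wires, so the sequence changes within that copy. There are at most $L$ such turns. The cycle therefore has length at most $2L^2$. It spells a reduced word equal to the identity in $G$, a contradiction.

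The orientation is thus acyclic. Consider a copy $B$, and assume that $(\hat z,y)=0$ in every copy with an arrow into $B$. Then $\hat z^B$ is supported on the erased coordinates, and each wired switch of $B$ satisfies its original equation with an allowed value. Validity gives $(\hat z^B,y^B)=0$. By induction this holds in all copies, and (\ref{eqn:inject}) gives $z=0$. The claim is proved.

The new depth is $K'=d|G|K$. Only $K'/d$ copies of the designated switches remain. For the other switches, the ratio of their number to the depth is unchanged.

Start from the given system of depth $1$, with $\rho_0$ switches, and apply this step once for each of them. When a switch has its turn, it has exactly as many copies as the current depth, and these are designated. Let $P$ be the number of sets occurring in the frames of $\Sigma$, and choose $d>6P\rho_0$. The outcome is a valid system $\mathcal S$ whose depth $K$ is a power of $\kappa$ and whose number $\rho=\rho_0K/d$ of switches satisfies
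\begin{equation}\label{eqn:sparse}
K>6P\rho .
\end{equation}
If $\rho=0$, only the last paragraph of this appendix is needed. Assume that $\rho\ge1$.

\subsection{Choosing the last wires}

Let $\pi$ be a set in some frame. Put $\tau_i^\pi=1$ if $\gamma_i\in\pi$ and $\tau_i^\pi=0$ otherwise. These values are allowed for every frame containing $\pi$.

Given $\xi\in\F_2^{X\times[K]}$ and $\epsilon\in\F_2^\rho$, seek $(z,y)$ with $z$ supported on $\pi\times[K]$ such that $(z+\xi,y)$ satisfies the fixed equations of $\mathcal S$ and $q_i=\tau_i^\pi p_i+\epsilon_i$ for all $i$. This system is square, and it is nonsingular by validity. Call its solution the \emph{response} to $(\xi,\epsilon)$, and write
\[
z=Z_\pi\xi+Z'_\pi\epsilon,\qquad p=\Phi_\pi\xi+\Phi'_\pi\epsilon .
\]
Choose $J_i,J_i^*$ supported on $\{\gamma_i\}\times[K]$, with $J_i^*J_i=1$, so that for all $\pi$, all $i$ and all $j\ne i$,
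\begin{equation}\label{eqn:orth}
\Phi_\pi J_i=0,\quad J_i^*Z'_\pi=0,\quad J_i^*Z_\pi J_j=J_i^*J_j=0 .
\end{equation}
This can be done one pair at a time. Given the earlier pairs, (\ref{eqn:orth}) imposes at most $3P\rho$ linear conditions on $J_i$ and at most $3P\rho$ on $J_i^*$. By (\ref{eqn:sparse}), the dimensions of the two solution spaces add to more than $K$. The spaces are therefore not orthogonal, and $J_i^*J_i=1$ can be met.

If $\gamma_i\in\pi$, the response to $(J_i,0)$ is $z=J_i$, $y=0$. If $\gamma_i\notin\pi$, then $J_i^*$ vanishes on every response. Hence
\begin{equation}\label{eqn:ideal}
J_i^*Z_\pi J_i=\tau_i^\pi .
\end{equation}

\begin{lem}\label{lem:forest}
Wire copies of $\mathcal S$ together, using $(J_i,J_i^*)$ for switch $i$ and at most one wire of each index $i$ at each target. If the wires form a forest, the resulting system is valid.
\end{lem}

\begin{IEEEproof}
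Use induction on the number of wires. With no wires, the statement is the validity of $\mathcal S$. Otherwise some copy meets exactly one wire. Let this wire go from switch $i$ of $A$ to $B$, and write $p=p_i^A$, $q=q_i^A$.

Suppose that the leaf is $B$. Its equations are nonsingular, so $(z^B,y^B)$ is $p$ times a fixed vector, and $q=cp$ for a constant $c$. If $\gamma_i$ is inside $\sigma$, then $z^B=J_ip$ and $c=1$. If it is outside, then $c=0$. So $c$ is allowed. Delete $B$ and give the switch the value $c$. By induction the other copies vanish. Then $p=0$, and $B$ vanishes too.

Suppose that the leaf is $A$, so that $\xi^A=0$. There are three cases.

If $\gamma_i$ is outside, then $q=0$ and $A$ vanishes by validity. Thus $p=0$, and induction applies to the other copies.

If $\gamma_i$ is undecided, then $p=0$. Indeed, if $p=1$, the equation $q=\tau p$ would hold with the allowed value $\tau=q$, and $A$ would have a nonzero solution. The wire therefore adds nothing to $B$, and the other copies vanish by induction. Then $q=0=p$, and $A$ vanishes.

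If $\gamma_i$ is inside, replace $z^B$ by $z^B+J_ip$. This vector is supported on the erased coordinates. The other equations (\ref{eqn:wire}) are unaffected, since $J_j^*J_i=0$ for $j\neq i$. We obtain a solution of the system with $A$ and its wire deleted, and it vanishes by induction. So the original $z^B$ equals $J_ip$, and $q=p$. Now $A$ vanishes by validity, and with it $z^B$.
\end{IEEEproof}

\subsection{Removing the remaining switches}

Take $G$ from Lemma \ref{lem:group} with $s=\rho$ and $h=2L$. Use one copy of $\mathcal S$ for each $a\in G$, and wire switch $i$ of copy $a$ to copy $a\alpha_i$ with $(J_i,J_i^*)$. No switches remain. It must be shown that this system is valid.

Let $B$ be a copy on which the sequence is constant, with value $\pi$. Put $\epsilon_i^B=q_i^B+\tau_i^\pi p_i^B$. Then $(z^B,y^B)$ is the response to $(\xi^B,\epsilon^B)$. By (\ref{eqn:orth}) and (\ref{eqn:ideal}), the wire from switch $i$ of $A$ to $B$ satisfies
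\[
q_i^A=J_i^*z^B=\tau_i^\pi p_i^A ,
\]
which is a switch equation with an allowed value. Moreover, the response to $(\xi^B,0)$ has $p=0$ by (\ref{eqn:orth}), and hence $q=0$. Subtracting it from $(z^B,y^B)$ removes the term $\xi^B$ and leaves $p^B$ and $q^B$ unchanged.

Make this subtraction in every constant copy. The result solves the system in which only the wires with nonconstant targets are kept and all other switches have allowed values. Each kept wire meets one of at most $L$ copies, so a simple cycle of kept wires would have length at most $2L$. The choice of $G$ excludes this. By Lemma \ref{lem:forest}, the modified solution is zero. In particular all $p_i^A$ are zero. So every $\xi^B$ is zero, nothing was subtracted, and the original solution is zero.

Finally, let $K$ denote the depth of the valid system without switches. It is a power of $\kappa$. By validity, the $D$ columns belonging to $y$ are independent. Reducing the other columns modulo their span leaves a matrix with $Kr$ rows that has the required property. $\hfill\blacksquare$

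\section{Proof of Theorem \ref{thm:erasure}}\label{app:erasure}

Put $L=r$ and $\delta=2L$. Fix a prime $\kappa$ and a power $b\ge10\delta$ of $\kappa$. Replace $u,v,r$ by $bu,bv,br$, keeping $L$ and $\delta$. Then $u\ge10\delta$, and $v-mu\ge10\delta$ for every integer $m$ with $mu<v$.

A \emph{configuration} $C$ either declares a subblock full or chooses $m\ge0$ disjoint windows in it, with $mu<v$. It does this for each subblock, covering $r'\le r$ positions in total. It has at most $L$ windows. Its \emph{type} records which subblocks are full and the number of windows in each of the others.

Let $X$ consist of the $tv$ positions and $r$ spare positions. The \emph{set} of $C$ consists of the covered positions and the first $r-r'$ spare ones. The frame $\sigma(C)$ consists of the sets of all configurations obtained from $C$ by advancing some of its windows, possibly none, by one step, with the windows remaining disjoint. A valid system of depth $1$ is now built for the family of these frames.

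\subsection{Tests}

A \emph{circuit} is an acyclic network of binary adders and switches, in which a signal may be used several times. Once the switch values are chosen, it computes a linear map. A statement about a circuit \emph{on $C$} is understood to hold for all values allowed for $\sigma(C)$.

Two configurations are \emph{close} if they have the same type and, in each subblock, their windows can be matched so that matched starts are at cyclic distance at most $\delta$.

\begin{lem}\label{lem:test}
Let $\mathcal K_0$ and $\mathcal K_1$ be sets of configurations, with no member of one close to a member of the other. Then some circuit with one input and one output multiplies by $0$ on $\mathcal K_0$ and by $1$ on $\mathcal K_1$.
\end{lem}

\begin{IEEEproof}
Suppose that no position is inside one of $\sigma(C)$, $\sigma(C')$ and outside the other. We show that $C$ and $C'$ are close.

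Let $S$ and $S'$ be the positions they cover in one subblock. A position of $S\setminus S'$ must start a window of $C$ or immediately follow a window of $C'$. Thus $|S\setminus S'|\le\delta$, and likewise $|S'\setminus S|\le\delta$. Since $|S|$ and $|S'|$ are multiples of $b$, they are equal. So the types agree.

If the subblock is not full, some position lies in neither set. Number the positions from there, and list the starts $s_i$ and $s'_i$ in increasing order. If $s_i'>s_i+\delta$, then $S$ has $(i-1)u+\delta+1$ elements up to position $s_i+\delta$, while $S'$ has at most $(i-1)u$. This contradicts $|S\setminus S'|\le\delta$. By symmetry, $|s_i-s_i'|\le\delta$.

Hence, for $C_0\in\mathcal K_0$ and $C_1\in\mathcal K_1$, some position is inside one frame and outside the other. A switch controlled by it gives a multiplier $\mu_{C_0C_1}$, either $\tau$ or $1+\tau$, that is $0$ on $C_0$ and $1$ on $C_1$. Connection in series multiplies these factors, and
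\[
1+\prod_{C_1\in\mathcal K_1}\Bigl(1+\prod_{C_0\in\mathcal K_0}\mu_{C_0C_1}\Bigr)
\]
is the required multiplier.
\end{IEEEproof}

Such a circuit is called a \emph{test}. On other configurations it may multiply by either value, and different copies of a test need not agree.

\subsection{One subblock}

Fix a type and a subblock with $m\ge1$ windows. For an integer $c$, let $s_1<\dots<s_m$ be the representatives in $[c,c+v)$ of the starts of $C$. Let $\mathcal A_c(C)$ be the set of matrices with rows indexed by $(i,e)$, where $1\le i\le m$ and $e\in\mathbb Z_u$, in which row $(i,e)$ is a linear form
\begin{equation}\label{eqn:fold}
\sum_{x\in\mathbb Z,\ x\equiv e\ (\mathrm{mod}\ u)}\phi_{i,x}\,z_{x\bmod v}.
\end{equation}
Here $\phi_{i,x}=1$ for $x\in[s_i,s_i+u]$, and $\phi_{i,x}=0$ for $x\notin[s_i-\delta,s_i+u+\delta]$. The other coefficients are arbitrary.

\begin{lem}\label{lem:fold}
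Every matrix in $\mathcal A_c(C)$ is injective on the vectors supported in the part of any $\pi\in\sigma(C)$ that lies in this subblock.
\end{lem}

\begin{IEEEproof}
Let $\tilde s_i\in\{s_i,s_i+1\}$ be the starts of $\pi$. Extend the windows and a kernel vector $z$ supported on them periodically to $\mathbb Z$. Suppose that $z_x=1$, where $x=\tilde s_i+o$ has offset $0\le o<u$. After a shift by a multiple of $v$, we may take $1\le i\le m$.

Row $(i,x\bmod u)$ contains the term $z_x$, so it has another nonzero term. By the limits on $\phi$, either $o\le\delta$ and $z_{x+u}=1$, or $o\ge u-\delta-1$ and $z_{x-u}=1$. The two ranges of $o$ are disjoint.

In the first case, $x+u$ lies in the next window. Its offset is $o$ minus the number of positions between the two windows, so the first case applies again. After $m$ steps the offset is $o-(v-mu)<0$, which is impossible. In the second case, the same argument runs backward and reaches the offset $o+(v-mu)\ge u$, which is also impossible.
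\end{IEEEproof}

Call $C$ \emph{clear of $c$} if no start in this subblock is within cyclic distance $\delta$ of $c$. Two close configurations that are clear of $c$ satisfy $|s_i-s_i'|\le\delta$ for all $i$. They therefore never prescribe opposite values for any $\phi_{i,x}$. Only finitely many $x$ are involved. Using a test for each coefficient gives a circuit $A_c$ that computes a matrix in $\mathcal A_c(C)$ on every $C$ of this type that is clear of $c$.

The circuits $A_0$ and $A_{4\delta}$ are now joined. Suppose that $C$ has a start $a\in[-2\delta,2\delta]$ modulo $v$. As $u\ge10\delta$, it has no other start in $[-7\delta,7\delta]$, and it is clear of $4\delta$. If $a<0$, both choices of $c$ give the same representatives, so $\mathcal A_0(C)=\mathcal A_{4\delta}(C)$. If $a\ge0$, then $\mathcal A_0(C)=Q\mathcal A_{4\delta}(C)$, where the permutation matrix $Q$ moves row $(i,e)$ to $(i+1,e)$ for $i<m$ and row $(m,e)$ to $(1,e-v)$. This matrix does not depend on $C$.

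By Gaussian elimination, $Q=\prod_j(I+E_j)$, where each $E_j$ has a single nonzero entry, off the diagonal. Let $T$ be the circuit $\prod_j(I+\theta_jE_j)$, where each $\theta_j$ is a test that is $0$ when there is a start in $[-2\delta,-\delta)$ and $1$ when there is a start in $(\delta,2\delta]$. The matrix $T$ is invertible for all switch values.

Let $\Psi$ be a diagonal matrix of tests that are $1$ when there is a start in $[-\delta,\delta]$ and $0$ when there is none in $[-2\delta,2\delta]$. Neither $\theta_j$ nor $\Psi$ is prescribed opposite values on close configurations, so Lemma \ref{lem:test} applies. Form the circuit
\begin{equation}\label{eqn:glue}
z\mapsto A_0z+\Psi(A_0z+TA_{4\delta}z),
\end{equation}
in which $A_0z$ is computed once and used twice.

If there is no start in $[-2\delta,2\delta]$, this circuit computes $A_0$. If there is one in $[-\delta,\delta]$, it computes $TA_{4\delta}$. In the remaining case, both $A_0$ and $TA_{4\delta}$ lie in $\mathcal A_0(C)$. Each row of (\ref{eqn:glue}) is then the corresponding row of one of them, so the result lies in $\mathcal A_0(C)$ too. In all three cases Lemma \ref{lem:fold} shows that (\ref{eqn:glue}) is injective on the required vectors.

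\subsection{The matrix}

For each type, use (\ref{eqn:glue}) on every subblock with windows, and the identity on the full subblocks and on the spare positions in use. This gives $r$ outputs. Multiply each output by a test that is $1$ on this type and $0$ on all other types, and add the results over all types.

Introduce one auxiliary variable and its defining equation for each signal in the circuit, and set the $r$ final outputs to zero. This is a valid switched system of depth $1$. Theorem \ref{thm:remove} gives a matrix with $Kr$ rows, where $K$ is a power of $\kappa$.

Identify $(x,\ell)$ with position $Kx+\ell$ of its subblock. A window of length $Ku$ that starts at $Ks+a$, with $a\in[K]$, meets layer $\ell$ in the window starting at $s+1$ if $\ell<a$, and at $s$ otherwise. Take any full subblocks and disjoint windows of length $Ku$ covering at most $Kr$ positions. Layer $K-1$ defines a configuration $C$. With the spare positions added, the layers form a $\sigma(C)$-sequence, because each of at most $L$ windows causes at most one change. The corresponding columns are therefore independent. Delete the spare columns.

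Overlapping windows reduce to this case. If $m_ju\ge v$, treat subblock $j$ as full. If $m_ju<v$, choose $m_j$ windows whose union contains the given union and is as large as possible. These windows are disjoint. Otherwise some maximal arc of their union is formed by $m'$ windows and is shorter than $m'Ku$. Laying those windows end to end from the start of the arc would enlarge the union.

In the original parameters, this proves the theorem for $\lambda=bK$, a power of $\kappa$. Taking $\kappa=2$ and $\kappa=3$ gives two coprime values of $\lambda$.

If the theorem holds for $\lambda'$ and $\lambda''$, it holds for $\lambda'+\lambda''$. To see this, divide each subblock into $v$ runs of length $\lambda'+\lambda''$. Apply the first matrix to the first $\lambda'$ positions of every run, and the second matrix, on separate rows, to the other positions. A window of length $(\lambda'+\lambda'')u$ meets the two parts in windows of lengths $\lambda'u$ and $\lambda''u$. Every sufficiently large integer is a nonnegative integer combination of the two coprime values, which completes the proof. $\hfill\blacksquare$

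\end{document}
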